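# Winner-takes-all density estimators converge by an elementary coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

A Winner-takes-all learner outputs several hypotheses and a score for each. Letzelter et al. (2024) turn this output into a conditional density estimator, Voronoi-WTA, by spreading each score over the corresponding Voronoi cell. Their main theorem states that, for an optimally trained learner, the estimator converges weakly as the number of hypotheses grows, whatever the kernel and its scale. Their proof rests on Zador's theorem. We give a three-paragraph proof that invokes no theorem of quantization theory. It also shows that a sample from the estimator can be coupled with a true sample so that the two are uniformly close. A short separate argument removes the boundedness and positivity assumptions.

## 1 Introduction

When one input admits many plausible outputs, a predictor should describe their distribution. Winner-takes-all (WTA) training does so with $K$ competing hypotheses, penalizing only the best one (Guzmán-Rivera et al., 2012; Lee et al., 2016). At the optimum, the hypotheses quantize the conditional distribution (Rupprecht et al., 2017), and additional score heads recover the masses of their Voronoi cells (Letzelter et al., 2023).

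Letzelter et al. (2024) place a truncated kernel in each cell and prove that the resulting estimator is consistent. This is their Proposition 5.1, stated formally as Proposition B.10. The proof passes through the limiting distribution of optimal quantizers, which is a much harder result than the one being proved. How much about optimal quantizers does one need to know? Only that their error tends to zero.

Our contributions are the following.

1. We prove the convergence theorem for all three estimators that it covers, using one finite partition and one coupling (Proposition 4.2).
2. The same proof gives convergence in the $\infty$-Wasserstein distance, uniformly over kernels and scales.
3. We extend weak convergence to every density with a finite second moment (Proposition 4.3). This extension is not used in the main proof.

## 2 Background

### 2.1 Winner-takes-all training

Let $\mathcal Y\subseteq\mathbb R^d$ be a Borel set of outputs, and let $\lambda$ be the Lebesgue measure. We fix an input $x$ and write $\mathbb P=\mathbb P_x$ for the conditional distribution of the output, which has a density $\rho_x$.

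For each $K$, the learner returns hypotheses $z_1,\dots,z_K\in\mathcal Y$ and nonnegative scores $\gamma_1,\dots,\gamma_K$ summing to one. Their dependence on $x$ and $K$ is left implicit. The Voronoi cell $\mathcal Y^k$ consists of the points of $\mathcal Y$ whose nearest hypothesis is $z_k$, with ties going to the smallest index. The cells partition $\mathcal Y$, and every nonempty cell contains its hypothesis.

The hypotheses are trained on the quantization risk

$$
\mathcal R_K=\int_{\mathcal Y}D_K(y)^2\,\mathbb P(\mathrm dy),\qquad D_K(y)\triangleq\min_{k\le K}\|y-z_k\|. \tag{1}
$$

The scores are trained on the expected binary cross-entropy with the cell indicators, which equals

$$
-\sum_{k=1}^K\big[p_k\log\gamma_k+(1-p_k)\log(1-\gamma_k)\big],\qquad p_k\triangleq\mathbb P(\mathcal Y^k), \tag{2}
$$

with the convention $0\log0=0$.

### 2.2 Estimators

The theorem concerns three mixtures of the form

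$$
\hat{\mathbb P}_K=\sum_{k:\,\gamma_k>0}\gamma_k\,\nu_k. \tag{3}
$$

- **Dirac-WTA:** $\nu_k=\delta_{z_k}$.
- **Uniform-WTA:** $\nu_k$ is uniform on $\mathcal Y^k$.
- **Voronoi-WTA:** $\nu_k$ has density proportional to $\kappa_h(z_k,y)\,\mathbf 1[y\in\mathcal Y^k]$, for a nonnegative kernel $\kappa_h$ of scale $h$.

The normalizing constants are understood to be finite and positive, so that the estimators are defined. We use just one property: *$\nu_k$ either equals $\delta_{z_k}$ or has a density on $\mathcal Y^k$.*

As in Letzelter et al. (2024), weak convergence means that $\hat{\mathbb P}_K(E)\to\mathbb P(E)$ for every Borel set $E\subseteq\mathcal Y$ with $\mathbb P(\partial E)=0$. We take boundaries relative to $\mathcal Y$. These are contained in the boundaries taken in $\mathbb R^d$, so both conventions are covered.

### 2.3 Assumptions

**Assumption 2.1** (Boundedness). $\mathcal Y$ is compact.

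**Assumption 2.2** (Positivity). $\rho_x>0$ almost everywhere on $\mathcal Y$, with respect to $\lambda$.

**Assumption 2.3** (Optimality). For every $K$, the hypotheses minimize (1), and the scores minimize (2) for the resulting cells.

These are the assumptions of the original theorem, except that we do not require the density to be bounded away from zero. Section 5 treats optimality on average over $x$.

## 3 Limitations of the current proof

The original argument has three stages.

1. Zador's theorem gives the weak limit of the empirical measure of the hypotheses.
2. A contradiction argument with two subsequence extractions deduces that the largest cell diameter tends to zero (their Proposition B.9).
3. A test set is decomposed into interior and boundary cells, and the latter are controlled using convexity.

The first stage carries nearly all the difficulty. The second asks for more than is needed, and for slightly more than is true. Take $\mathcal Y=[0,1]\cup\{3\}$ and $\rho_x\equiv1$. Moving a hypothesis from $3$ to an unoccupied point of $[0,1]$ lowers the risk, so optimal hypotheses lie in $[0,1]$. The cell containing $3$ therefore has diameter at least $2$ for every $K$.

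This defect comes from a null set and leaves the convergence theorem intact. It suggests bounding $D_K$ only almost everywhere, which turns out to be easier.

## 4 Theoretical properties

### 4.1 Unbiased scores and vanishing risk

Optimality enters only through two standard facts. We prove both, so that the argument is self-contained.

**Proposition 4.1.** *Suppose that Assumption 2.3 holds and that $\mathbb P$ has a finite second moment, as it does when $\mathcal Y$ is compact. Then $\gamma_k=\mathbb P(\mathcal Y^k)$ for every $k$, and $\mathcal R_K\to0$.*

*Proof.* The $k$-th term of (2) is uniquely minimized at $\gamma_k=p_k$, and the $p_k$ sum to one. Next, let $a_1,a_2,\dots$ be dense in $\mathcal Y$. Optimality and dominated convergence give

$$
\mathcal R_K\le\int_{\mathcal Y}\min_{j\le K}\|y-a_j\|^2\,\mathbb P(\mathrm dy)\longrightarrow0.\qquad\square
$$

### 4.2 Convergence in distribution for every kernel

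The idea is that $\mathbb P$ and $\hat{\mathbb P}_K$ are mixtures with the same weights, and that their $k$-th components lie in the same small ball.

**Proposition 4.2** (Main theorem). *Under Assumptions 2.1–2.3, the Dirac-, Uniform- and Voronoi-WTA estimators converge weakly to $\mathbb P$.*

*More precisely, for every $\varepsilon>0$ there is a $K_0$, independent of the kernel and its scale, with the following property. For all $K\ge K_0$ there are random variables $Y\sim\mathbb P$ and $\hat Y\sim\hat{\mathbb P}_K$ such that $\|Y-\hat Y\|\le4\varepsilon$ almost surely.*

*Proof.* Cut $\mathcal Y$ into finitely many Borel pieces of diameter at most $\varepsilon$, and let $m$ be the smallest nonzero $\mathbb P$-mass of a piece. Choose $K_0$ so that $\mathcal R_K<m\varepsilon^2$ for $K\ge K_0$. For such $K$, every piece of positive mass contains a point where $D_K\le\varepsilon$, since otherwise that piece alone would contribute at least $m\varepsilon^2$ to $\mathcal R_K$. Thus $D_K\le2\varepsilon$ throughout these pieces. The other pieces are Lebesgue-null by positivity. Hence, for every $k$,

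$$
\|y-z_k\|\le2\varepsilon\quad\text{for $\lambda$-almost every }y\in\mathcal Y^k. \tag{4}
$$

Draw $Y\sim\mathbb P$ and, if $Y$ falls in $\mathcal Y^k$, draw $\hat Y\sim\nu_k$. Since $\gamma_k=\mathbb P(\mathcal Y^k)$, the law of $\hat Y$ is $\hat{\mathbb P}_K$. Given $k$, each of the two points either equals $z_k$ or has a density on $\mathcal Y^k$. By (4), both are almost surely within $2\varepsilon$ of $z_k$, so $\|Y-\hat Y\|\le4\varepsilon$.

Finally, let $E\subseteq\mathcal Y$ be Borel. If exactly one of $Y,\hat Y$ lies in $E$, then $Y$ is within $4\varepsilon$ of both $E$ and $\mathcal Y\setminus E$. Therefore, for $K\ge K_0$,

$$
|\hat{\mathbb P}_K(E)-\mathbb P(E)|\le\mathbb P\big\{y:\operatorname{dist}(y,E)\le4\varepsilon,\ \operatorname{dist}(y,\mathcal Y\setminus E)\le4\varepsilon\big\}. \tag{5}
$$

The right-hand side does not depend on $K$, and it decreases to $\mathbb P(\partial E)$ as $\varepsilon\downarrow0$. $\square$

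The coupling statement is convergence in the $\infty$-Wasserstein distance. The kernel and its scale may vary freely with $K$, with $x$, and from cell to cell.

### 4.3 Convergence without boundedness or positivity

If the density vanishes on a region, the estimator can put mass far from the support of $\mathbb P$, and the two samples need not be uniformly close. They are still close with high probability.

**Proposition 4.3.** *Let $\mathcal Y\subseteq\mathbb R^d$ be any Borel set, and let $\mathbb P$ have a density and a finite second moment. Under Assumption 2.3, the mixtures (3) converge weakly to $\mathbb P$ for every choice of probability measures $\nu_k$ carried by the cells $\mathcal Y^k$.*

The proof, given in the Appendix, uses the same coupling. Almost every point is approached by the support from all $2d$ coordinate directions, and hypotheses near those support points confine its cell.

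The existence of a density cannot be dropped. Let $\mathbb P$ be uniform on the bottom edge of $\mathcal Y=[0,1]^2$. The optimal hypotheses are the midpoints of $K$ equal subintervals of that edge, and the cells are vertical strips. Uniform-WTA is then uniform on the square for every $K$.

## 5 Discussion of the assumptions

**Optimality on average.** Letzelter et al. (2024) state optimality for the averages of (1) and (2) over $x$, and then apply it at each input. Proposition 4.2 holds at every input where this is legitimate.

Suppose now only that the learner minimizes the averaged objectives among measurable maps, and that the output has a finite second moment. Both minima are then finite. The proof of Proposition 4.1 uses just two competitors, the constant hypotheses $(a_1,\dots,a_K)$ and the scores $(p_k(x))_k$, and both are measurable in $x$. If either were strictly better on a set of inputs of positive probability, switching to it on that set would lower the corresponding average.

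After discarding one null set for each $K$, the conclusions of Proposition 4.1 thus hold for almost every $x$. So do those of Propositions 4.2 and 4.3. Nothing more can follow from averaged optimality, because the averages ignore null sets of inputs.

**Ties.** The original cells are defined by strict inequalities. For distinct hypotheses, they differ from ours only within finitely many hyperplanes, so the estimators are the same. Under Assumptions 2.1 and 2.3 the hypotheses are distinct. Indeed, the support of $\mathbb P$ is infinite, and moving a repeated hypothesis to an unoccupied point of the support lowers the risk.

**Approximate training.** Replacing the scores by the true cell masses changes $\hat{\mathbb P}_K(E)$ by at most $\sum_k|\gamma_k-p_k|$. For weak convergence, it is therefore enough that this sum and $\mathcal R_K$ both tend to zero, at any speed.

**Other output spaces.** Under Assumption 2.1, the proofs of Propositions 4.1 and 4.2 use no Euclidean structure. They apply to any compact metric space with a finite reference measure in place of $\lambda$. They also apply to any loss $\operatorname{dist}^q$ with $q>0$, using the threshold $m\varepsilon^q$. This includes the sphere with geodesic loss, the setting of the audio experiments of Letzelter et al. (2024).

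## 6 Related work

**Voronoi density estimation.** The convergence theorem, and the use of unbiased scores to prove it, are due to Letzelter et al. (2024). Their argument follows Polianskii et al. (2022), who treat independently sampled generators and densities of full support. For sampled generators, Devroye et al. (2017) show that the cell at almost every point shrinks, for any density, using cones and the Lebesgue density theorem. Our Appendix borrows their idea of surrounding a point by generators, and carries it out with coordinate lines and Fubini's theorem.

**Optimal quantization.** The dense-sequence proof that $\mathcal R_K\to0$ is classical; see Graf et al. (2007, Eq. (2.1)). So is the observation that a region of positive mass, far from all hypotheses, forces a positive risk. Pagès and Sagna (2012, Eq. (3.10)) use it to show that quantizers approach each point of the support, and they also recall a locally uniform version.

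Theirs is the closest earlier argument that we know. It could replace Zador's theorem in the original proof. One would prove pointwise convergence on the support, upgrade it to uniform convergence, and check that the estimators are carried by the support. Applying the observation to a finite partition gives (4) directly, in place of those three steps.

**Optimal transport.** Coupling two measures cell by cell when their cell masses agree is a standard device (Weed and Bach, 2019; Niles-Weed and Berthet, 2022). The Dirac case of the theorem also follows from the classical identity between quantization risk and squared 2-Wasserstein distance, which Delattre et al. (2025) use in the conditional setting. That identity alone does not control mass spread across a cell.

## 7 Limitations

The ingredients of the main proof are classical, and our contribution there is the short route through them. Like the original theorem, our results concern the population objectives. They give no finite-sample guarantee and do not show that gradient descent reaches a small risk. We do not revisit the separate risk asymptotics of Letzelter et al. (2024, Proposition 5.2), whose WTA part is Zador's formula itself.

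## 8 Conclusion

Voronoi-WTA is consistent because its scores match the cell masses and its quantization risk vanishes. On a compact set with positive density, one finite partition turns these two facts into a uniformly close coupling. The same coupling gives weak convergence for every density with a finite second moment.

## Appendix: Proof of Proposition 4.3

Let $S$ be the support of $\mathbb P$ in $\mathbb R^d$. It is closed and has full mass, and every ball centered in $S$ has positive mass. Let $V=\{\pm e_1,\dots,\pm e_d\}$ be the set of coordinate directions.

**Step 1: the hypotheses approach every point of $S$.** If $s\in S$ and $D_K(s)>2\varepsilon$, then $D_K>\varepsilon$ on $B(s,\varepsilon)$, so $\mathcal R_K\ge\varepsilon^2\,\mathbb P(B(s,\varepsilon))>0$. By Proposition 4.1, this happens for only finitely many $K$. Thus $D_K(s)\to0$.

**Step 2: almost every point is surrounded.** Call $y\in S$ *surrounded* if, for each $v\in V$, there are arbitrarily small $t>0$ with $y+tv\in S$. The points of $S$ that fail this condition for a given $v$ form the set

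$$
N_v=S\setminus\bigcap_{n\ge1}\bigcup_{j>n}\big(S-[1/j,1/n]\,v\big).
$$

This set is Borel, because the sum of a closed set and a compact set is closed. On a line parallel to $v$, distinct points of $N_v$ are the initial endpoints of disjoint open intervals that miss $S$. The line therefore contains only countably many of them. Fubini's theorem gives $\lambda(N_v)=0$. Since $\mathbb P$ has a density, $\mathbb P$-almost every point is surrounded.

**Step 3: the cell of a surrounded point shrinks.** Let $y\in\mathcal Y$ be surrounded. Let $C_K(y)$ be its cell and $c_K$ the hypothesis of that cell. Step 1 gives $c_K\to y$.

Suppose that $\operatorname{diam}C_K(y)\not\to0$. Along a subsequence, there are then $r>0$ and points $y_K\in C_K(y)$ such that $\|y_K-c_K\|\ge r$ and $(y_K-c_K)/\|y_K-c_K\|$ tends to a unit vector $u$. Choose $v\in V$ with $\langle u,v\rangle>0$, and then choose $t$ with

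$$
0<t<2r\langle u,v\rangle,\qquad y+tv\in S.
$$

By Step 1, there are hypotheses $w_K\to y+tv$. Since $y_K$ lies in the cell of $c_K$, we have $\|y_K-c_K\|\le\|y_K-w_K\|$. Squaring and expanding gives

$$
2\langle y_K-c_K,\;w_K-c_K\rangle\le\|w_K-c_K\|^2.
$$

Divide by $\|y_K-c_K\|\ge r$ and pass to the limit. We obtain $2t\langle u,v\rangle\le t^2/r$, which contradicts the choice of $t$.

**Step 4: coupling.** Draw $Y$ and $\hat Y$ as in the proof of Proposition 4.2. They lie in the same cell. By Steps 2 and 3 and dominated convergence, for every $\varepsilon>0$,

$$
\Pr\big(\|Y-\hat Y\|>4\varepsilon\big)\le\mathbb P\{y:\operatorname{diam}C_K(y)>4\varepsilon\}\longrightarrow0.
$$

Inequality (5) holds with this probability added to its right-hand side. Letting $K\to\infty$ and then $\varepsilon\downarrow0$ gives

$$
\limsup_{K\to\infty}|\hat{\mathbb P}_K(E)-\mathbb P(E)|\le\mathbb P(\partial E).\qquad\square
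$$
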